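# Minimax Regression Constrained by an Unknown Growth Equation under Sparse Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential equation can stabilize regression where data are sparse, but its coefficients are seldom known. We study the cost of not knowing them for linear equations of order $k$ with constant coefficients and real characteristic roots (growth rates). Errors are Gaussian with known variance. Risk is squared error summed over the design points in $[0,1]$, in units of that variance. The rates need not be separated, and the initial conditions are unrestricted.

If the rates lie in a given interval of length $\Lambda$, the largest minimax risk over designs of all sizes has order $k\log(e+\sqrt\Lambda/k)$. As $k\to\infty$, it is asymptotic to the parameter count $2k$ if and only if $\Lambda=o(k^2)$. For unrestricted rates, every $n$-point design with at least $2k$ distinct, polynomially spaced points has risk $O(k\log\log n)$, and risk $(2+o(1))k$ if $k/\log^7n\to\infty$. For large uniform and Beta designs the exact order is $k\log(e+k^{-1}\log n)$ for all $k\le n/2$, with high probability if the design is random. The upper bounds are oracle inequalities, so they also cover misspecified equations.

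## 1 Introduction

Local polynomial regression is unreliable where design points are scarce. Building on Ding and Wu (2014), Ge and Braun (2025) reduce the number of local parameters by means of a differential equation (DE), with $g'=\lambda g$ as their case study. Their theory takes $\lambda$ as given and assumes a smooth positive design density. They point to estimated global parameters, higher-order equations and misspecification as further issues. Later work treats misspecified and nonlinear first-order equations (Ge and Braun, 2026a,b), and minimax rates for a known but imperfect partial differential equation (Doumèche, 2026).

A basic question remains: how many degrees of freedom does an *unknown* equation use when the design is irregular? A solution of order $k$ has $k$ rates and $k$ initial conditions. Classical nonlinear least-squares theory (Jennrich, 1969) suggests the answer $2k$, but only at a fixed identifiable parameter. It does not apply when rates merge, amplitudes are small or $k$ grows.

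Uniform results go back to Goldenshluger and Nemirovski (1997). The best we know is that of Ostrovskii (2024), who allows complex roots. At a fixed confidence level, he places the risk between the orders $k\log(en/k)$ and $k\log(en)\log^2(ek)\log(en/k)$. These methods use convolution and require equally spaced data. For real roots and arbitrary designs, counting sign changes gives $O(k\log en)$.

We show that growth equations cost much less. We find the exact order of the risk, and conditions under which $2k$ is the correct answer on every design. An iterated logarithm appears at low orders, as it does in mixture testing (Hartigan, 1985) and piecewise constant isotonic regression (Gao, Han and Zhang, 2020).

### 1.1 Regression Model with an Unknown Growth Equation

We observe
$$y_i=g(x_i)+\sigma\xi_i,\qquad x_i\in[0,1],\quad i=1,\dots,n,$$
where the $\xi_i$ are independent standard normal variables and $\sigma$ is known. The design is fixed and may contain ties. We identify a function with its vector of values and write $\|f\|^2=\sum_i f(x_i)^2$.

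For real rates $\lambda=(\lambda_1,\dots,\lambda_k)$, let $V_\lambda$ be the space of real solutions of
$$(D-\lambda_1)\cdots(D-\lambda_k)f=0,\qquad D=d/dx.$$
For an interval $J$, put $\mathcal E_k(J)=\bigcup_{\lambda\in J^k}V_\lambda$, and write $\mathcal E_k=\mathcal E_k(\mathbb R)$. The exponential growth model is the case $k=1$. The minimax risk and the misspecification error are
$$R_k(J)=\sigma^{-2}\inf_{\hat g}\sup_{g\in\mathcal E_k(J)}\mathrm E\|\hat g-g\|^2,\qquad B=\inf_{f\in\mathcal E_k(J)}\|f-g\|^2 .$$

### 1.2 The Outline of the Paper

Section 2 defines the estimators. Section 3 states the risk bounds and compares them with earlier ones. Section 4 discusses their scope. All proofs are in Appendix A. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 2 DE-Constrained Estimation with Unknown Rates

The nonlinear least-squares estimator $\tilde g$ is a point nearest to $y$ in the closure of $\mathcal E_k(J)$. It attains the optimal orders below. To attain the constant 2, we add a linear correction.

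A *$(d,H,\epsilon)$-cover* of a class is a list of at most $e^H$ subspaces of $\mathbb R^n$, each of dimension at most $d$, such that every $f$ in the class is within $\epsilon\|f\|$ of one of them. The covers used for the correction consist mainly of polynomials multiplied by a fixed positive weight.

Given $0<\eta\le1$ and a $(d,H,\eta^2)$-cover of $\mathcal E_{2k}(J)$, define $\hat g$ as follows.

1. Draw $\zeta\sim N(0,I_n)$ and form the independent samples $y'=y+\sigma\zeta/\sqrt\eta$ and $y''=y-\sigma\sqrt\eta\,\zeta$, as in Nemirovski (2000). Let $g_0$ be the least-squares fit to $y'$.
2. For each space $U$ in the cover, let $g_U$ be the projection of $y''$ on $g_0+U$. With $\tau^2=(1+\eta)\sigma^2$, put $r_U=\|y''-g_U\|^2+\tau^2(2\dim U-n)$.
3. Set $\hat g=\sum_Uw_Ug_U$, with the probability weights $w_U\propto e^{-r_U/(4\tau^2)}$ of Leung and Barron (2006).

Define the Gaussian width
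$$\omega_k=\mathrm E\sup\{\langle\xi,f\rangle:f\in\mathcal E_k(J),\ \|f\|\le1\}.$$

**Proposition 1 (Risk of the Estimators)** For every $g$,
$$\mathrm E\|\tilde g-g\|^2\le2B+8\sigma^2(\omega_{2k}^2+1),$$
$$\mathrm E\|\hat g-g\|^2\le(1+C\eta)B+\sigma^2\{(1+\eta)(d+4H)+C\eta^2(\omega_{2k}^2+1)\}.$$

The main task is to construct covers of $\mathcal E_k(J)$ with $d=k+o(k)$ and $H=o(k)$ without regularity of the design.

## 3 Minimax Properties

### 3.1 Bounded Rates and Arbitrary Designs

**Theorem 1 (Risk for Bounded Rates)** Let $J$ be a closed interval of length $\Lambda\in(0,\infty)$, and put $W=\lceil\sqrt\Lambda\rceil$.

(a) For every design and every $g$,
$$\mathrm E\|\tilde g-g\|^2\le2B+C\sigma^2k\log(e+W/k).$$

(b) If $k\ge W$, then for every design there is an estimator $\hat g$ as in Section 2 such that, for every $g$,
$$\mathrm E\|\hat g-g\|^2\le(1+CW/k)B+\sigma^2\{2k+CW\log^2(ek/W)\}.$$

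(c) Every design with at least $2k$ distinct points has $R_k(J)\ge2k$. If $\Lambda\ge Ck$, some design has
$$R_k(J)\ge2k+c\min(k,W)\log(e+W/k).$$

The following consequence is immediate.

**Corollary 1 (When Parameter Counting Is Correct)** With the supremum taken over designs of all sizes,
$$\sup R_k(J)\asymp k\log(e+\sqrt\Lambda/k).$$
As $k\to\infty$, $\sup R_k(J)/(2k)\to1$ if and only if $\Lambda/k^2\to0$.

For $Ck\le\Lambda\le k^2$, parts (b) and (c) also determine the worst-case excess over $2k$, up to the factor $\log^2(ek/W)$.

### 3.2 Unrestricted Rates

Now let $J=\mathbb R$. Write $\Delta$ for the smallest distance between distinct design points, and put $S=\log(en/\Delta)$.

**Theorem 2 (Risk for Unrestricted Rates)** Suppose that the design has at least $2k$ distinct points.

(a) For every $g$, $\ \mathrm E\|\tilde g-g\|^2\le2B+C\sigma^2k\log(eS)$.

(b) If $k\ge S^7$, there is an estimator $\hat g$ as in Section 2 such that, for every $g$,
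$$\mathrm E\|\hat g-g\|^2\le(1+C/k)B+\sigma^2\{2k+Ck^{2/3}S^{7/3}\}.$$
In particular, $R_k(\mathbb R)=(2+o(1))k$ when $k/S^7\to\infty$.

If $\Delta$ is at least a fixed negative power of $n$, then $S\asymp\log n$, whatever gaps or clusters the design contains.

The uniform and Beta designs are those simulated by Ge and Braun (2025). For them we obtain the order for every $k$.

**Theorem 3 (Exact Order for Beta Designs)** Let $G$ be the Beta$(\alpha,\beta)$ distribution, with $\alpha,\beta>0$, and let $x_i=G^{-1}(i/(n+1))$. For all sufficiently large $n$ and all $1\le k\le n/2$,
$$R_k(\mathbb R)\asymp k\log\Big(e+\frac{\log n}{k}\Big).$$
Moreover, $\mathrm E\|\tilde g-g\|^2\le2B+C\sigma^2k\log(e+k^{-1}\log n)$ for every $g$. The constants depend only on $\alpha,\beta$. For an independent sample from $G$, the same statements hold conditionally on the design, with probability tending to one.

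**Remark** (Real roots). If the $x_i$ are rationally independent, Kronecker's theorem makes the functions $A\cos(tx)$ dense in $\mathbb R^n$. With unrestricted complex roots, the risk on such a design is therefore $n$ already at order two.

### 3.3 Theoretical Comparison

| Roots | Design | Risk |
|---|---|---|
| Real, known | At least $k$ distinct points | $k$ |
| Complex, unknown (Ostrovskii, 2024) | Equally spaced | $\gtrsim k\log(en/k)$ |
| Real, range $\Lambda$ | Worst case | $\asymp k\log(e+\sqrt\Lambda/k)$ |
| Real, range $o(k^2)$, $k\to\infty$ | At least $2k$ distinct points | $(2+o(1))k$ |
| Real, unrestricted | Uniform or Beta | $\asymp k\log(e+k^{-1}\log n)$ |
| Real, unrestricted, $k\gg S^7$ | At least $2k$ distinct points | $(2+o(1))k$ |

On a Beta design, a single unknown rate costs order $\log\log n$. The cost per rate is bounded once $k$ reaches order $\log n$. For $k\gg\log^7n$, it is asymptotically one degree of freedom.

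## 4 Discussion

When $k$ is large and $\Lambda\ll k^2$, no pattern of sparsity raises the risk appreciably above the parameter count. Misspecification then adds the squared distance to the model, with a factor tending to one.

The results have several limits. The loss is measured at the design points, so nothing is claimed about prediction inside an empty gap. The order $k$ is given, and we do not provide polynomial-time algorithms. The least favourable designs in Theorem 1(c) use very unequal replication. Finally, we do not claim that the exponent 7 in Theorem 2 is optimal, although Theorem 3 shows that it cannot be less than 1.

## Appendix A: Proof of Theorems

### A.1 Standard Facts and Proof of Proposition 1

Sums with distinct nonzero rates and nonzero coefficients are dense in $\mathcal E_k(J)$. It suffices to construct covers and nets for such sums.

By Descartes' rule, a nonzero element of $\mathcal E_m$ has at most $m-1$ real zeros, counted with multiplicity. If its rates are distinct and it has $m-1$ real zeros, its coefficients are nonzero and alternate in sign.

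Let $\mathcal H_k(\epsilon)$ be the logarithm of the $\epsilon$-covering number of the unit ball of $\mathcal E_k(J)$. We use Dudley's inequality and, given a $(d,H,\epsilon)$-cover, the volume bound:
$$\omega_k\le C\int_0^1\sqrt{\mathcal H_k(\epsilon)}\,d\epsilon,\qquad \mathcal H_k(2\epsilon)\le H+d\log(3/\epsilon).\tag{1}$$

The subgraphs of $\mathcal E_k$ cannot shatter $2k+1$ points, since the two alternating patterns would give an element of $\mathcal E_{2k}$ with $2k$ sign changes. Theorem 2.6.7 of van der Vaart and Wellner (1996) therefore gives, on any set of design points,
$$\epsilon\text{-entropy of }\{f\in\mathcal E_k:|f|\le F\}\ \le\ Ck\log(e+\|F\|/\epsilon).\tag{2}$$

Write $\mathbb D(z,r)$ for a complex disc. Consider analytic functions bounded by $M\ge1$ on $\mathbb D(z,2r)$. Truncating and rounding their Taylor series gives, for $\epsilon\le1$,
$$\text{uniform }\epsilon\text{-entropy on }\mathbb D(z,r)\ \le\ C\log^2(eM/\epsilon).\tag{3}$$

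*Proof of Proposition 1.* Let $f$ be a point nearest to $g$ in the closure of $\mathcal E_k(J)$. Let $Z$ be the supremum defining $\omega_{2k}$, so that $\mathrm EZ^2\le\omega_{2k}^2+1$. The least-squares property gives
$$\|\tilde g-g\|^2-B\le2\sigma Z\|\tilde g-f\|\le2\sigma Z(\|\tilde g-g\|+\sqrt B).$$
Hence $\|\tilde g-g\|\le\sqrt B+2\sigma Z$, which proves the first bound.

The same argument for $y'$ gives $\|g_0-f\|\le2\sqrt B+3\sigma Z'/\sqrt\eta$, with $Z'$ distributed as $Z$. Thus some $U$ satisfies
$$\operatorname{dist}(g,g_0+U)\le(1+2\eta^2)\sqrt B+3\sigma\eta^{3/2}Z'.$$

Condition on $y'$. The gradient of $w_U$ in $y''$ is $w_U(g_U-\hat g)/(2\tau^2)$. As in Leung and Barron (2006), Stein's unbiased risk estimate for $\hat g$ is therefore $\sum_Uw_Ur_U$, which is at most $\min_Ur_U+4\tau^2H$. The conditional risk is at most
$$\min_U\operatorname{dist}(g,g_0+U)^2+\tau^2(d+4H).$$
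Now apply $(u+v)^2\le(1+\eta)u^2+(1+1/\eta)v^2$ and take expectations. ∎

### A.2 Three Lemmas on Exponential Sums

The first lemma is a variant of the Pinkus–Smith comparison theorem for Descartes systems (see Borwein and Erdélyi, 1995).

**Lemma 1.** Let $\lambda,\mu$ be strictly increasing $k$-tuples with $\mu_j\le\lambda_j$ for all $j$. If nonzero $f\in V_\lambda$ and $h\in V_\mu$ vanish at the same $k-1$ distinct real points, then $|f/h|$ extends to a positive, smooth, nondecreasing function on $\mathbb R$.

*Proof.* Each space contains a function with these zeros, unique up to scale. The zeros are simple and there are no other real zeros. Raising the rates one at a time, largest first, reduces the claim to the case where only $\mu_j<\lambda_j$ differ.

Give $f$ and $h$ positive leading coefficients. For each $t$, the nonzero sum $f-th$ has at most $k+1$ terms, hence at most $k$ real zeros. So $f/h$ takes no value twice and is monotone.

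If $t$ is one of its values, $f-th$ has $k$ zeros and alternating coefficients. Its coefficient at $\lambda_j$ is that of $f$, with sign $(-1)^{k-j}$, and exactly $k-j$ rates exceed $\lambda_j$. Its leading coefficient is therefore positive. Thus $f/h>t$ near $+\infty$, and $f/h$ increases. ∎

**Lemma 2.** Let $f\in\mathcal E_k$ and $0<r\le b-a$. If $|f|\le1$ on $[a,a+r]\cup[b-r,b]$, then $|f|\le\{C(b-a)/r\}^k$ on $[a,b]$. If no rate is positive, the bound on $[a,a+r]$ suffices (Turán's inequality).

*Proof.* We may assume that the two intervals are disjoint and that $x$ lies between them. Add rates until there are $k$ negative and $k$ positive ones. Interpolate at $k$ nodes with spacing $r/k$ in each interval.

Let $\ell_i$ be the Lagrange function of the $i$th left node. By Lemma 1, raising the rates increases $|\ell_i(x)|$. Add $T$ to all positive rates and let $T\to\infty$. In Cramer's formula for $\ell_i(x)$, the dominant term of each Laplace expansion pairs the positive rates with the right nodes. The limit is thus the Lagrange function for the negative rates on the left nodes.

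Now let the negative rates increase to zero. This gives the polynomial Lagrange function, so
$$|\ell_i(x)|\le\frac{\{k(b-a)/r\}^{k-1}}{(i-1)!\,(k-i)!}.$$
Sum over $i$, and treat the right nodes by reflection. If no rate is positive, use only the left nodes. ∎

Next, let $h_0$ be a sum of exactly $m$ exponentials, with rates $\lambda_1,\dots,\lambda_m$ in any order. For $1\le j<m$, put
$$h_j=(D-\lambda_j)h_{j-1},\qquad\Theta_j=|\operatorname{Arg}(h_j/h_{j-1})|\in[0,\pi],\qquad\iota=\sum_{j<m}\Theta_j .$$
The next lemma is the complex Rolle argument of Voorhoeve (1976), with its boundary terms retained.

**Lemma 3.** Suppose that the segment from $z$ to $z'$ has direction $e^{i\theta}$ and avoids the zeros of $h_0,\dots,h_{m-1}$. For every $p\le m$,
$$\sum_{p\le j<m}\{\Theta_j(z')-\Theta_j(z)\}\le2m|\theta|+|\Im(z'-z)|\sum_{p\le j<m}|\lambda_{j+1}-\lambda_j|.\tag{4}$$
If $\theta=0$, then
$$\int_z^{z'}|\Im(h_0'/h_0)|\,dx\le\iota(z)-\iota(z').\tag{5}$$

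*Proof.* Put $\gamma_j=\Im(e^{i\theta}h_j'/h_j)$ and $a_j=\lambda_j\sin\theta$. The quotient $e^{i\theta}h_j/h_{j-1}$ has imaginary part $\gamma_{j-1}-a_j$. Its argument has derivative $\gamma_j-\gamma_{j-1}$ along the segment. Hence, almost everywhere,
$$\frac d{dt}\big|\operatorname{Arg}(e^{i\theta}h_j/h_{j-1})\big|=\operatorname{sgn}(\gamma_{j-1}-a_j)(\gamma_j-\gamma_{j-1})\le|\gamma_j-a_j|-|\gamma_{j-1}-a_j|.\tag{6}$$
Since $\gamma_{m-1}=a_m$, the sum over $j\ge p$ is at most $\sum_{p\le j<m}|a_{j+1}-a_j|-|\gamma_{p-1}-a_p|$. Integrate, and note that the factor $e^{i\theta}$ changes each absolute argument by at most $|\theta|$. ∎

We record three consequences for $f\in\mathcal E_k$. First, for almost every $y$,
$$\int_{\mathbb R}|\Im(f'/f)(x+iy)|\,dx\le\pi k.\tag{7}$$

Second, for $|y|\le r$ we have $\log|f(t+iy)|\le\log|f(t)|+\int_0^r|\Im(f'/f)(t+iv)|\,dv$. Averaging the subharmonic function $\log|f|$ over discs of radius $r/2$ and using (7) gives
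$$\sup_{\mathbb D(x,r/2)}|f|\le e^{Ck}\sup_{[x-r,x+r]}|f|.\tag{8}$$

Third, put $A(s,y)=\int_0^y\Re(f'/f)(s+iv)\,dv$. If $f$ has no zeros on the boundary of $[s,t]\times[-y,y]$, the argument principle bounds the number inside by
$$\frac1\pi\Big\{\int_s^t|\Im(f'/f)(x+iy)|\,dx+|A(t,y)-A(s,y)|\Big\}.\tag{9}$$

### A.3 Proof of Theorem 1

**Part (a).** We may assume that there are more than $k$ distinct design points, since otherwise $\omega_k^2\le k$.

Let $f\in V_\lambda$ have $\|f\|=1$. In the spirit of Karlin (1963), we first reduce to functions with $k-1$ real zeros. Chebyshev's alternation theorem on the design gives $h\in V_\lambda$ with $|h|\le2(|f|+n^{-1/2})$, with equality and alternating signs at $k$ points. Both $h$ and $f+h$ then have $k-1$ distinct real zeros and norm at most 5.

Let $u$ be either function. Round the rates down to a grid of mesh $k\epsilon$ starting at $\min J$, obtaining $\mu$. Apply Lemma 1 to $\mu\le\lambda$ and to $\lambda\le\mu+k\epsilon$. This gives
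$$u=e^\psi v\ \text{ on }[0,1],\qquad v\in V_\mu,\quad\psi(0)=0,\quad0\le\psi'\le k\epsilon\ \text{ a.e.}$$
If $\mu$ has ties, use $(1-t)\mu+t\lambda$ and let $t\downarrow0$. A subsequence of the functions $\psi$ converges uniformly, and the limit of $e^{-\psi}u$ solves the limiting equation.

Divide $[0,1]$ into $k$ equal cells. On each cell, replace $\psi$ by its value at the left end, rounded down to a multiple of $\epsilon$. The error is at most $2\epsilon$, and at most $2^k$ step functions $\tilde\psi$ arise. There are at most $\{e+e\Lambda/(k^2\epsilon)\}^k$ choices of $\mu$.

Sums of two spaces $e^{\tilde\psi}V_\mu$ therefore form a cover with
$$d=2k,\qquad H\le Ck\log\{e+\Lambda/(k^2\epsilon)\},$$
and accuracy $C\epsilon$. By (1), $\omega_k^2\le Ck\log(e+W/k)$. Proposition 1 gives (a).

**Part (b).** The approximation will have small relative error at every point, so we may divide by $e^{x\min J}$ and take $J=[0,\Lambda]$.

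Let $f\in\mathcal E_k(J)$. Letting $s\to-\infty$ and $t\to\infty$ in (9) gives the classical Pólya–Szegő count: $f$ has at most $k+3W$ zeros in the strip $|\Im z|<8/W$. Thus
$$f=Pe^\psi,\qquad \deg P\le k+3W,$$
where $P$ is a real polynomial and $\psi$ is analytic in the strip, real on $\mathbb R$, with $\psi(0)=0$.

Each zero of $P$ contributes at most $\pi$ to $\int|\Im(P'/P)|\,dx$. Together with (7), this gives $\iint|\Im\psi'|\le Ck/W$ over the strip. Since $\Im\psi'$ is harmonic,
$$|\psi''(z)|\le CW^3\iint_{\mathbb D(z,4/W)}|\Im\psi'|,\qquad|\Im z|\le4/W.$$
Partition $\mathbb R$ at the multiples of $1/W$. For each interval $I$, let $\kappa_I$ be the maximum of $W^{-2}|\psi''|$ on the concentric disc of radius $1/W$. Then
$$\sum_I\kappa_I\le Ck.$$
Since $\psi'(+\infty)\in[0,\Lambda]$, it also follows that $|\psi'|\le CkW$ on $\mathbb R$.

We describe $\psi$ on $[0,1]$, within $C\epsilon$, in three steps.

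1. Record the $W$ integers $b_I=\lfloor\kappa_I\rfloor+1$. Their sum is at most $Ck$, so there are at most $(Ck/W)^W$ choices.
2. Round the values $\psi(l/W)$ to multiples of $\epsilon$. There are at most $Ck/\epsilon$ choices for $l=1$. Each later value is determined by a second difference over adjacent intervals $I,I'$, with at most $C(b_I+b_{I'})/\epsilon$ choices.
3. On each $I$, approximate $\psi$ minus its chord. This function is bounded by $Cb_I$ on the disc, so (3) gives entropy at most $C\log^2(eb_I/\epsilon)$.

By concavity, the total entropy is at most $CW\log^2\{ek/(W\epsilon)\}$. For each resulting approximation $\tilde\psi$, take $e^{\tilde\psi}$ times the polynomials of degree at most $k+3W$. These spaces form a cover of accuracy $C\epsilon$ and dimension $k+3W+1$.

Apply this to $\mathcal E_{2k}(J)$, with $\eta=W/k$ and $\epsilon=c\eta^2$. Since $\omega_{2k}^2\le Ck$, Proposition 1 gives (b).

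**Part (c).** For a set $\mathcal A$ of mean vectors, let $\mathcal R(\mathcal A)$ be the supremum of the Bayes risks of finitely supported priors, at unit noise. It is a lower bound for the minimax risk and is translation invariant. We use three standard properties.

- If each point of $\mathcal A$ is a limit of points of $\mathcal A_l$ as $l\to\infty$, then $\liminf\mathcal R(\mathcal A_l)\ge\mathcal R(\mathcal A)$. This holds because a Bayes risk is continuous in the support points.
- Product priors give $\mathcal R(\mathbb R^r\times\mathcal A)\ge r+\mathcal R(\mathcal A)$.
- If $m$ vectors have a Gram matrix of bounded condition number, Fano's lemma gives $\mathcal R\ge cs\log(em/s)$ for their $s$-sparse combinations.

Take distinct $\nu_1,\dots,\nu_{k-s}$ in the interior of $J$. Let $\mathcal T$ be the span of the functions $e^{\nu_jx}$ and $xe^{\nu_jx}$. As $M\to\infty$,
$$(M+a)e^{(\nu+b/M)x}-Me^{\nu x}\to(a+bx)e^{\nu x}.$$
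Hence $\mathcal R(\mathcal E_k(J))\ge\mathcal R(\mathcal T+\mathcal E_s(J))$. With $s=0$, Descartes' rule gives $R_k(J)\ge2k$.

Observing a point $t$ a total of $n_t$ times is equivalent to observing $\sqrt{n_t}\,g(t)$ once. Because the class is a cone, the first property allows arbitrary positive multipliers when bounding the supremum over designs. In particular, we may again take $J=[0,\Lambda]$. Put
$$m=\lfloor\sqrt\Lambda/5\rfloor,\qquad t_l=\tfrac12+\tfrac l{2m},\qquad\mu_l=\Lambda t_l,\qquad w_l=e^{-\Lambda t_l^2/2}\qquad(1\le l\le m).$$
Give $t_l$ the multiplier $w_l$. Then
$$w_lw_je^{\mu_jt_l}=e^{-\Lambda(t_l-t_j)^2/2}\le e^{-3(l-j)^2}.$$

Add $r=2(k-s)$ further design points near zero. Let $\phi_j$ be $e^{\mu_jx}$ minus its interpolant from $\mathcal T$ at these points. As these points and the $\nu_i$ tend to zero, the interpolant tends to the Taylor polynomial. Thus
$$e^{-\mu_jt_l}\phi_j(t_l)\to\Pr\{\mathrm{Poisson}(\mu_jt_l)\ge r\}\ge3/4,$$
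because $\mu_jt_l\ge\Lambda/4$ and $\Lambda\ge Ck$. Fix the points and rates so that all these ratios lie in $[1/2,2]$.

The matrix $(w_lw_j\phi_j(t_l))$ has diagonal entries in $[1/2,2]$, and off-diagonal row and column sums below $1/4$. Its condition number is therefore bounded.

Let the multipliers of the $r$ added points tend to infinity. In the limit, $\mathcal T$ supplies arbitrary values at those points and contributes zero at the $t_l$. Therefore
$$\sup R_k(J)\ge2(k-s)+cs\log(em/s).$$
Take $s=\min(k,\lfloor c_0m\rfloor)$, with $c_0$ so small that the last term is at least $4s$. This proves (c). ∎

### A.4 Proof of Theorem 2

We bound widths and construct covers for $\mathcal E_k$, and replace $k$ by $2k$ at the end. With at most $k+1$ distinct design points, one subspace suffices. Otherwise $\log k\le S$. Put $N=kS$.

**Step 1: windows.** Let $f\in\mathcal E_{k+1}$ satisfy $|f|\le2$ on the design. Call a gap between consecutive design points *high* if $|f|>3$ somewhere in it. Each high gap contains a zero of $f'$, so at most $k$ gaps are high.

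Let $[a,b]$ be the convex hull of the other gaps. There are at most $(k+1)^2$ possibilities for it. If $q$ distinct design points lie outside $[a,b]$, then $f'$ has at least $q$ real zeros outside $[a,b]$. Lemma 2 gives $|f|\le e^{CN}$ on $[a,b]$.

For each possible $[a,b]$, fix a partition of $[a+\Delta/4,b-\Delta/4]$ into at most $CS$ intervals, called windows. Choose each length $|I|$ between $1/1000$ and $1/100$ of the distance from $I$ to $\{a,b\}$. Adjacent windows have comparable lengths. With $c_I$ the centre of $I$, (8) gives
$$|f|\le e^{CN}\quad\text{on }\mathbb D(c_I,50|I|).\tag{10}$$

Taylor polynomials of degree $CN$ approximate $f$ within $1/n$ on every window. Add the indicators of the remaining design points, and sum these spaces over all choices of $[a,b]$. The unit ball of $\mathcal E_k$ is then coordinatewise within $1/n$ of one space of dimension at most $Ck^3S^2$.

If $\Pi$ is the projection on this space, the unit ball has envelope $2\sqrt{\Pi_{ii}}+1/n$. By (2),
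$$\mathcal H_k(\epsilon)\le Ck\log(ekS/\epsilon).\tag{11}$$

From now on assume $k\ge S^7$. Put
$$\delta=c_1(S/k)^{1/3},\qquad K=N/\delta,$$
with $c_1$ a small constant. We will show that $f$ has at most $k-q+C\delta NS$ zeros in a thin region around the windows.

**Step 2: removing fast rates.** Start with $f\in\mathcal E_k$ of norm one. Add $te^{\mu x}$, where $\mu\in[1,2]$ is a new rate and $0<t<e^{-CS}$, so that the added term has norm at most $ck^{-2}$.

There are at most $Ck^2S$ possible window centres. We can therefore choose $t$ so that $|f|$ and $|f'|$ are at least $e^{-C'S}$ at all of them. Apply Step 1 to this modified $f$.

Use the notation of Lemma 3 with $h_0=f'$ and $m\le k+1$. Group the rates by $\lfloor\log_2|\lambda|\rfloor$. List the groups in decreasing order, and list the rates monotonically within each group.

For a window $I$, call a rate *fast* if $2^{\lfloor\log_2|\lambda|\rfloor}\ge K/|I|$. The fast rates are $\lambda_1,\dots,\lambda_{p-1}$ for some $p\le m$, and
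$$\sum_{p\le j<m}|\lambda_{j+1}-\lambda_j|\le CK/|I|.\tag{12}$$

For $0\le j<p$, let $u_j=\prod_{i\le j}(1-D/\lambda_i)f'$, a constant multiple of $h_j$. Apply Cauchy's estimate to (10), losing radius $|I|/m$ for each factor. Since $K\ge m$, this gives $|u_j|\le e^{CN}$ on $\mathbb D(c_I,48|I|)$.

For a lower bound, start a particle at $c_I$ in stage 0. In stage $i-1$ it moves with velocity $\operatorname{sgn}\lambda_i$ and passes to stage $i$ at rate $|\lambda_i|$. The identity
$$(\operatorname{sgn}\lambda_i)u_{i-1}'+|\lambda_i|(u_i-u_{i-1})=0$$
shows that $u_{\text{stage}}(\text{position})$ is a martingale. Stop at stage $j$ or at time $|I|$, whichever comes first. By Chernoff's bound, the second case has probability at most $2^me^{-K/2}$. Hence
$$|f'(c_I)|\le\max_{|x-c_I|\le|I|}|u_j(x)|+e^{CN-K/2}.$$
For small $c_1$, the maximum is at least $e^{-CN}$.

Jensen's formula and the Borel–Carathéodory inequality now apply to each $F\in\{f,u_0,\dots,u_{p-1}\}$. They show that $F$ has at most $CN$ zeros $\zeta$ in $\mathbb D(c_I,10|I|)$, and that
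$$\Big|\frac{F'}F(z)-\sum_\zeta\frac1{z-\zeta}\Big|\le\frac{CN}{|I|}\quad\text{on }\mathbb D(c_I,5|I|).\tag{13}$$

**Step 3: counting zeros.** Write $I^-$ and $I^+$ for the neighbours of $I$. Choose $s_I$ uniformly at random in the middle third of $I$, and put $t_I=s_I+\delta|I|$.

Choose heights $y_I\in[\delta^2|I|,2\delta^2|I|]$ whose horizontal lines avoid the zeros of $f$ and of the $h_j$. Set $y_I=0$ for the last window and $y_{I^-}=0$ for the first.

Form a path that follows the real axis at both ends and otherwise alternates between two kinds of segment:

- a *ramp* from $s_I+iy_{I^-}$ to $t_I+iy_I$;
- a *plateau* from $t_I+iy_I$ to $s_{I^+}+iy_I$.

Almost surely, the ramps and the vertical lines through their endpoints avoid all these zeros.

A ramp has slope $O(\delta)$ and height change $O(\delta^2|I|)$. By (4) and (12), $\sum_{j\ge p}\Theta_j$ increases along it by at most $Cm\delta+CK\delta^2\le C\delta N$.

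For $j<p$, the identity $h_j/h_{j-1}=u_{j-1}'/u_{j-1}-\lambda_j$ gives
$$\big|\Theta_j-|\operatorname{Arg}(-\lambda_j)|\big|\le\pi\min\Big\{1,\frac{|I|}K\Big|\frac{u_{j-1}'}{u_{j-1}}\Big|\Big\}.$$
At either endpoint $z$ of the ramp, (13) bounds this minimum by
$$\frac{CN}K+\sum_\zeta\min\Big\{1,\frac{|I|}{K|\Re z-\Re\zeta|}\Big\}.$$
Its expectation is at most $CN(\log K)/K\le C\delta S$. Summing over $j$, the positive part of the increase of $\iota$ along a ramp has expectation at most $C\delta N$.

Two further quantities have expectation at most $C\delta N$.

- The number of zeros of $f$ in $[s_I,t_I]\times[-|I|,|I|]$. Each of the at most $CN$ nearby zeros lies there with probability at most $3\delta$.
- The sum $|A(s_I,y_{I^-})|+|A(t_I,y_I)|$. A zero $\zeta$ contributes at most $\min\{\pi,y/|s-\Re\zeta|\}$ to $|A(s,y)|$, so (13) bounds the expectation by $CN\delta^2\log(1/\delta)$.

Fix the $s_I$ so that these three errors, summed over all windows, total at most $C\delta NS$.

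Letting the height tend to zero in (5) shows that, on the real axis, $\iota$ drops by at least $\pi$ for each zero of $f'$. The two real parts of the path therefore use a drop of at least $\pi q$. Since $0\le\iota\le\pi k$, summing (5) along the path gives
$$\sum_{\text{plateaus}}\int|\Im(f''/f')|\,dx\le\pi(k-q)+C\delta NS.$$
One application of (6), with rate zero, replaces $f''/f'$ by $f'/f$ at a cost of $\pi$ per plateau.

Let $\Omega$ be the interior of $\bigcup_I[s_I,s_{I^+}]\times[-y_I,y_I]$. Apply (9) under each plateau and add the zeros over the intervals $[s_I,t_I]$. The number of zeros of $f$ in $\Omega$ is at most
$$k-q+C\delta NS\le k-q+Ck^{2/3}S^{7/3}.$$

**Step 4: the cover.** The region $\Omega$ is simply connected. Write $f=Pe^\psi$ there, where the real polynomial $P$ has exactly these zeros. Note that $\deg P\le Ck$.

Every design point in $(a,b)$ lies in $[a+\Delta,b-\Delta]$. Each point of this interval, in a window $I$, is the centre of a disc of radius $c\delta^2|I|$ contained in $\Omega$. On the disc of half that radius, (13) gives $|\psi'|\le CN/(\delta^2|I|)$. Indeed, the poles inside the larger disc cancel in $f'/f-P'/P$, and at most $CN$ other poles occur.

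Normalize $\psi(a+\Delta)=0$. We can then divide $[a+\Delta,b-\Delta]$ into at most $CS/\delta^2$ fixed intervals, with $|\psi|\le CNS/\delta^2$ on the concentric discs of twice their diameter. By (3), describing $\psi$ within $ck^{-2}$ costs entropy at most
$$CS\delta^{-2}\log^2k\le Ck^{2/3}S^{7/3}.$$

Use the corresponding weighted polynomials inside $(a,b)$, and add the indicators of the other $q+2$ design points. The two terms involving $q$ cancel in the dimension. We obtain a $(k+E,E,k^{-2})$-cover of $\mathcal E_k$, with $E=Ck^{2/3}S^{7/3}\le Ck$.

In (1), use this cover for $\epsilon\ge2k^{-2}$ and use (11) below that level. For $k<S^7$, use (11) throughout. This gives
$$\omega_k^2\le Ck\quad\text{if }k\ge S^7,\qquad\omega_k^2\le Ck\log(eS)\quad\text{for all }k.\tag{14}$$
Proposition 1, with $\eta=1/k$, proves both upper bounds. The lower bound $2k$ follows from Theorem 1(c). ∎

### A.5 Proof of Theorem 3

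Constants may now depend on $\alpha,\beta$. Put $L=\log n$ and $n_0=\lceil L^{30}\rceil$, and let $\nu(I)$ count the design points in $I$. For large $n$ we use three properties.

(I) $\Delta\ge n^{-C}$.

(II) Every interval $I$ satisfies $\frac12nG(I)-L^2\le\nu(I)\le2nG(I)+L^2$.

(III) Among the $n_0$ smallest points, the range is at most $L^C$ times the smallest gap. The same holds for the $n_0$ largest.

They hold for quantile designs, because $G$ is Hölder continuous and $(G^{-1})'(u)\asymp u^{1/\alpha-1}$ near zero, with the analogous estimate near one.

For a random design, write $x_i=G^{-1}(U_i)$. With probability tending to one, all uniform spacings exceed $n^{-3}$, the first $n_0$ exceed $1/(nn_0^2)$, and $U_{(n_0)}\le2n_0/n$. Together with the reflected statements, this gives (I) and (III). Property (II) follows from Bernstein's inequality and a union bound over a grid of mesh $1/n$.

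**Lower bound.** By (II), $\sum_ie^{-tx_i}\asymp nt^{-\alpha}$ for $1\le t\le2n^{1/(2\alpha)}$. For a large constant $Q$, normalize the vectors $e^{-Q^jx}$, $1\le j\le m=\lfloor cL\rfloor$. Their inner products are at most $CQ^{-\alpha|j-l|/2}$, so their Gram matrix has bounded condition number.

The sparse bound of Section A.3 gives $R_k\ge cs\log(em/s)$ with $s=\min(k,m)$. Together with $R_k\ge2k$, this is the required lower bound.

**Upper bound.** We prove $\omega_k^2\le Ck\log(e+L/k)$. By (I) and (14), we may assume $k\le L^8$.

Gaussian width is subadditive over a partition of the design. After rescaling, each group in (III) has $S\le C\log L$, so (14) gives the required bound for it. By symmetry, it remains to treat the other points in $[0,1/2]$.

Choose a power of two $X_0$ with $nX_0^\alpha\asymp L^{25}$. By (II), those remaining points exceed $2X_0$. Normalize $f\in\mathcal E_k$ so that $\|f\|^2\le n$.

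*Step 1: passing to an integral.* We use the following inequality of Borwein and Erdélyi (2000). If $f\in\mathcal E_k$ and $|f|\le1$ on $[-1,1]$ outside a set of measure $s\le1/2$, then $|f(0)|\le e^{Cks}$.

For $X_0\le X\le2/5$, let $I=[0.9X,2.1X]$, and let $v$ be the mean of $f^2$ over the design points in $I$. The set $E_t=I\cap\{f^2>t\}$ consists of at most $2k+1$ intervals. By (II),
$$nG(E_t)\le2\nu(E_t)+CkL^2.$$
At $t=Ckv$, Markov's inequality gives $|E_t|\le X/(20k)$. The cited inequality then gives $f^2\le Ckv$ on $[X,2X]$.

Integrate the last display up to this level. Since $k^2L^2\le\nu(I)$, we get $n\int_X^{2X}f^2\,dG\le C\nu(I)v$. Summing over scales,
$$\int_{X_0}^{4/5}f^2x^{\alpha-1}dx\le C,\qquad|f|\le C\sqrt k\ \text{ on }[1/200,4/5].\tag{15}$$

*Step 2: removing large positive rates.* For a large constant $M$, put
$$p(z)=\prod_{\lambda_j>Mk}\big(1-ze^{-\lambda_j/(16k)}\big).$$
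Let $p^*$ be the Taylor polynomial of $1/p$ of degree less than $8k$. The polynomial $1-pp^*$ contains only powers between $8k$ and $9k$. Since $|1/p|\le2^k$ on $|z|=e^{M/16}/2$, its absolute coefficients sum to at most $4^k\sum_{l\ge8k}(2e^{-M/16})^l$.

Let $T$ be the shift $Tf(x)=f(x+1/(16k))$, and put $f_+=(1-pp^*)(T)f$. By (8) and (15), $|f|\le e^{Ck}$ on $\mathbb D(1/2,1/8)$. For large $M$ it follows that $|f_+|\le1$ on $\mathbb D(0,1/16)$.

The function $f-f_+$ has no rate above $Mk$. Lemma 2 gives $|f-f_+|\le e^{M'kx}$ for $x\ge1/16$, with a constant $M'\ge M$. Thus $h=e^{-2M'kx}(f-f_+)$ has negative rates $\mu_j$ and satisfies $\int_{X_0}^\infty h^2x^{\alpha-1}dx\le C$.

For dyadic $X\ge2X_0$, put $F_X=\int_{X/2}^\infty|h(x)|\,dx/x$. Hardy's inequality gives
$$\sum_XX^\alpha F_X^2\le C.\tag{16}$$

*Step 3: growth off the real axis.* We use a Blaschke product, as in the theory of Müntz polynomials. We may assume $h\ne0$. The Laplace transform
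$$\hat h(s)=\int_0^\infty h(X/2+t)e^{-st}dt$$
is rational, with poles $\mu_j$. For $|\arg s|\le\pi/4$ it satisfies $|\hat h(s)|\le F_X(X+1/|s|)$.

On the complementary sector, the function
$$\hat h(s)\,\frac s{Xs-1}\prod_j\frac{(-s)^{2/3}-|\mu_j|^{2/3}}{(-s)^{2/3}+|\mu_j|^{2/3}}$$
is analytic and bounded, with modulus at most $CF_X$ on the boundary. The maximum principle gives, for $|\arg s|\le3\pi/4$,
$$|\hat h(s)|\le CF_X(X+1/|s|)e^{\varphi(|s|)},\qquad\varphi(r)=C\sum_j\min\Big(\frac r{|\mu_j|},\frac{|\mu_j|}r\Big)^{2/3}.$$

The ratio $\varphi(r)/r$ decreases strictly from infinity to zero. Define $\rho_X$ by $\varphi(\rho_X)/\rho_X=X/20$. Summing over dyadic $X$,
$$\sum_XX\rho_X\le2\int_0^\infty\rho_X\,dX=40\int_0^\infty\varphi(r)\frac{dr}r\le Ck.\tag{17}$$

Invert the Laplace transform along the rays $\arg s=\pm3\pi/4$, joined through the right half-plane by the arc $|s|=\rho_X+1/X$. For $z\in\mathbb D_X:=\mathbb D(3X/2,3X/5)$, we have $\Re\{s(z-X/2)\}\le-X|s|/10$ on the rays. Hence
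$$|h(z)|\le CF_Xe^{3X\rho_X},\qquad z\in\mathbb D_X.$$

For $X\le1/64$, this bounds $f$ through $|f|\le1+e^{5M'kX}|h|$. For the remaining dyadic $X\le1/4$, (8) and (15) give $|f|\le e^{Ck}$ on $\mathbb D_X$.

Rescale to $\|f\|\le1$. By (16) and (17), there are numbers $a_X\ge0$ and integers $m_X\ge0$ such that, for dyadic $2X_0\le X\le1/4$,
$$\sup_{\mathbb D_X}|f|\le\frac{a_Xe^{m_X}}{\sqrt{nX^\alpha}},\qquad\sum_Xa_X^2\le C,\qquad\sum_Xm_X\le Ck.$$

*Step 4: entropy.* There are at most $CL$ blocks $[X,2X]$, and each contains at most $CnX^\alpha$ design points. The integer vectors $(m_X)$ and $(\lfloor ka_X^2\rfloor)$ have sums at most $Ck$. They therefore take at most $\exp\{Ck\log(e+L/k)\}$ values. Fix both vectors.

On the blocks with $m_X\ge1$, Taylor polynomials of degree $Cm_X\log(e/\epsilon)$ approximate $f$ with total error at most $\epsilon$. These blocks contribute entropy at most $Ck\log^2(e/\epsilon)$.

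On the other blocks, $f$ has a fixed envelope of squared norm at most
$$C\sum_X\frac{\lfloor ka_X^2\rfloor+1}k\le C(1+L/k).$$
By (2), they contribute entropy at most $Ck\log\{(e+L/k)/\epsilon\}$.

Dudley's inequality gives $\omega_k^2\le Ck\log(e+L/k)$. Apply this with $2k$ in place of $k$, and use Proposition 1. ∎
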